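# The cost of collective measurements in quantum local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the high-privacy regime, quantum locally differentially private mechanisms can nearly double the error exponents for symmetric and asymmetric testing of smoothed point masses. This optimum allows the data collector to measure all reports jointly. We determine how much of it survives when reports are measured jointly only in blocks of $k$. The mechanisms, their dimensions and the block measurements are arbitrary. They may depend on public randomness but not on the outcomes of other blocks, and the privacy parameter tends to zero first. For data with $n\ge3$ values, the lost fraction of the optimal exponent is $\Theta(\min\{\sqrt{n/k},\,k^{-1/3}\})$. Its supremum over $n$ is asymptotic to $(48/(\pi^2k))^{1/3}$. Thus, as $\alpha\to0$, blocks of $(48/\pi^2+o(1))\alpha^{-3}$ reports are necessary and sufficient to retain a fraction $1-\alpha$ of the optimum for every alphabet. The lower bound rests on a sharp, dimension-free uncertainty relation for sums of approximately anticommuting observables.

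## 1 Introduction

Under local differential privacy (LDP), each data provider randomizes a private value before reporting it. Under quantum local differential privacy (QLDP), the report may be a quantum state, provided that every measurement of it yields an LDP mechanism.

Yoshida and Hayashi [1] showed that quantum reports do not help for binary data. Nam et al. [2] found an advantage in hypothesis testing for several small alphabets. Yoshida [3] then solved their two testing problems in the high-privacy regime. For an alphabet of size $n$, his isoclinic mechanisms improve the classical error exponents by the optimal factor $n(n-1)/(2\lfloor n/2\rfloor\lceil n/2\rceil)$, which tends to $2$. Jung et al. [4] obtained an advantage in a related entanglement-assisted model.

In the setting of [2, 3], the whole gain comes from joint measurements, since measuring reports one at a time produces classical LDP data. The exponents there place no limit on how many reports are measured together. This leaves two questions:

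- How many reports must be measured jointly to approach the optimum of [3]?
- Which mechanisms are best when this number is limited?

Finite collective measurements are well studied for a *given* statistical model. Gill and Massar [5] and Zhu and Hayashi [6] gave dimension-dependent bounds for one and two copies. Chen et al. [7] treated any number of copies, and Conlon et al. [8] showed that a gap to the collective limit can persist at every finite size. The recent paper [9] studies convergence rates, also using fluctuations of commutators and Gaussian meters. We claim no novelty for such rates in a fixed model.

Our problem differs in that the model itself is optimized and may change with the block size $k$. We need an estimate that is uniform in the dimension and remains sharp when the number of parameters grows with $k$. For comparison, the explicit bound [7, Eq. (13)] certifies a relative loss of at most $1/(4k)$ for the mechanisms used below.

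### 1.1 Main contributions

We answer both questions for non-adaptive blocks in the high-privacy limit. Let $r(n,k)$ be the fraction of the optimum of [3] that blocks of size $k$ can attain.

- We determine the order of $1-r(n,k)$ for all $n\ge3$ and $k\ge1$.
- We find its leading constant when $k\to\infty$ with $n\gg k^{1/3}$, and when $n\to\infty$ with $n\le m_*:=(3\pi/4)^{2/3}k^{1/3}$.
- We construct schemes attaining these constants. In the second regime they use isoclinic mechanisms. In the first, they hash the alphabet into about $m_*$ classes beforehand.

Several ingredients are known. We use Holevo's trace-norm uncertainty relation [10], Arthurs–Kelly meters [11], Stein's method [12], intrinsic freeness [13] and local hashing [14]. Our two-stage measurement follows the pattern of the qubit estimator in [15]. Deriving approximate anticommutation from near-optimality is familiar from XOR games [16]. The first step of Lemma C.1 is a free version of the rounding argument in [17].

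### 1.2 Structure of this paper

Section 2 defines block schemes, and Section 3 states the results. Section 4 explains the exponent $1/3$ and states the uncertainty relation. Section 5 lists open problems. The appendices contain the proofs.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $X\circ Y=(XY+YX)/2$. For a state $\rho$, put $\rho(Y)=\operatorname{Tr}\rho Y$ and $\|Y\|_\rho=\|Y\rho^{1/2}\|_2$. The symbol $\operatorname{avg}$ denotes a uniform average. Throughout,
$$
\kappa=\frac8{3\pi},\qquad m_*=\Big(\frac{4k}{\kappa^2}\Big)^{1/3},\qquad\text{so that}\qquad
\kappa\sqrt{\frac{m_*}k}=\frac2{m_*},\qquad \frac3{m_*}=\Big(\frac{48}{\pi^2k}\Big)^{1/3}.
$$

**Privacy and hypotheses.** An $\varepsilon$-QLDP mechanism is a tuple $(\rho_x)_{x\in[n]}$ of finite-dimensional states with $\rho_x\le e^\varepsilon\rho_{x'}$ for all $x,x'$. Let $p_{\rm mix}$ be uniform on $[n]$. For $\eta\in(0,1]$, let $p_x^\eta$ be the mixture of the point mass at $x$ and $p_{\rm mix}$, with weights $\eta$ and $1-\eta$.

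The symmetric problem is to identify one of $p_1^\eta,\dots,p_n^\eta$. The asymmetric problem is to test this set against $p_{\rm mix}$. With unrestricted measurements, the optimal exponents are [3, Theorem 3.3]
$$
S_{\rm Q}^\eta=\frac18\eta^2\varepsilon^2+o(\varepsilon^2),\qquad A_{\rm Q}^\eta=\frac{n-1}{4n}\eta^2\varepsilon^2+o(\varepsilon^2).
$$

**Block schemes.** A *$k$-block scheme* draws a public label $\omega$ from a finitely supported law $\nu$. The label specifies $\varepsilon$-QLDP mechanisms $(\rho_x^{\omega,a})_x$ for $a\in[k]$, and a measurement $(M_y^\omega)_y$ on the tensor product of their output spaces. For i.i.d. data with law $p$, one block has outcome distribution
$$
\mathbb P_p(\omega,y)=\nu(\omega)\operatorname{Tr}\Big[M_y^\omega\bigotimes_{a\in[k]}\sum_xp(x)\rho_x^{\omega,a}\Big].
$$
The scheme is repeated independently, and the outcomes are processed classically. With $C$ the Chernoff information and $D$ the relative entropy, the optimal exponents per report are
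$$
S_k^\eta=\sup\frac1k\min_{x\ne x'}C(\mathbb P_{p_x^\eta},\mathbb P_{p_{x'}^\eta}),\qquad
A_k^\eta=\sup\frac1k\min_xD(\mathbb P_{p_x^\eta}\|\mathbb P_{p_{\rm mix}}).
$$
The suprema range over all $k$-block schemes in all finite dimensions.

## 3 Main results

### 3.1 Optimal values

One number describes both testing problems.

**Proposition 3.1.** For $n\ge2$ and $k\ge1$, there is $r(n,k)\in[0,1]$ such that, for every $\eta\in(0,1]$, as $\varepsilon\to+0$,
$$
S_k^\eta=r(n,k)\,\frac18\eta^2\varepsilon^2+o(\varepsilon^2),\qquad
A_k^\eta=r(n,k)\,\frac{n-1}{4n}\eta^2\varepsilon^2+o(\varepsilon^2).
$$

The case $k=1$ is the classical problem, so $r(n,1)\to1/2$ as $n\to\infty$ by [3].

**Main results (1).** The loss has the following order for all parameters.

**Theorem 3.2.** There is an absolute constant $c>0$ such that, for all $n\ge3$ and $k\ge1$,
$$
c\min\{\sqrt{n/k},\,k^{-1/3}\}\le1-r(n,k)\le12\min\{\sqrt{n/k},\,k^{-1/3}\}.
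$$

**Main results (2).** For growing alphabets we obtain sharp constants.

**Theorem 3.3.** Let $k\to\infty$.

1. If $n^3/k\to\infty$, then
$$1-r(n,k)=(1+o(1))\Big(\frac{48}{\pi^2k}\Big)^{1/3}.$$
The same formula holds for $\sup_{n\ge2}(1-r(n,k))$.
2. If $n\to\infty$ and $n\le m_*$, then
$$1-r(n,k)=(1+o(1))\,\frac8{3\pi}\sqrt{\frac nk}.$$

The two theorems immediately give the required block size.

**Corollary 3.4.** As $\alpha\to+0$, the least $k$ such that $r(n,k)\ge1-\alpha$ for every $n$ is $(48/\pi^2+o(1))\alpha^{-3}$.

### 3.2 Optimal schemes

Divide $[n]$ into $m$ classes of size at most $b$, and let $c(x)$ be the class of $x$. Let $E_1,\dots,E_m$ be traceless, pairwise anticommuting Hermitian unitaries of dimension $d=2^{\lceil m/2\rceil}$. Put
$$
X_x=E_{c(x)}-\operatorname*{avg}_{x'}E_{c(x')},\qquad
\rho_x=\frac1d\Big(I+\frac{1-e^{-\varepsilon}}{\sqrt2}X_x\Big).\tag{1}
$$
This mechanism is $\varepsilon$-QLDP (Appendix A). For $b=1$ and $m=n$, it agrees to first order in $\varepsilon$ with an optimal isoclinic mechanism of [3]. All providers in a block use (1), after applying a common uniformly random permutation to the alphabet.

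**Theorem 3.5.** Take $b=\lceil n/m_*\rceil$ and $m=\lceil n/b\rceil$. With the measurements of Appendix D, these schemes attain the upper bound in Theorem 3.2 and the asymptotic values in Theorem 3.3.

## 4 Structural origin of the exponent 1/3

**Two sources of loss.** An *admissible system* consists of full-rank states $\rho_a$ and Hermitian matrices $X_x^a$, for $a\in[k]$ and $x\in[n]$, such that
$$
\sum_xX_x^a=0,\qquad\rho_a(X_x^a)=0,\qquad\|X_x^a-X_{x'}^a\|\le\sqrt2.
$$
In particular, $\|X_x^a\|\le\sqrt2$. Put $\xi_a=\rho_a^{1/2}$, $\rho=\bigotimes_a\rho_a$ and $T_x=\sum_aX_x^a$, where $X_x^a$ acts on the $a$th factor. Define
$$
V(T)=\inf\sum_yw_y\sum_x\operatorname{Var}_{\tau_y}(T_x),
$$
where the infimum is over finite convex decompositions $\rho=\sum_yw_y\tau_y$ into states. The *mechanism loss* and the *measurement loss* are
$$
\delta=1-\operatorname*{avg}_{a,x}\rho_a\big((X_x^a)^2\big),\qquad v=\frac{V(T)}{kn}.
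$$

**Proposition 4.1.** Every admissible system has $\delta\ge1/n$. Optimizing over admissible systems and decompositions,
$$
r(n,k)=\sup\frac1{k(n-1)}\sum_{x,y}w_y\,\tau_y(T_x)^2=1-\frac n{n-1}\inf\Big(\delta-\frac1n+v\Big).\tag{2}
$$

Formula (2) shows why hashing is useful. For (1) with $b=1$, we have $\|\sum_xz_xT_x\|\le k$ for every real unit vector $z$, so $\sum_x\tau_y(T_x)^2\le k^2$. This mechanism therefore attains at most the fraction $k/(n-1)$. It is worse than the classical optimum whenever $k\le(n-1)/2$.

**An uncertainty relation.** Small $\delta$ and $v$ force the matrices $X_x^a$ to anticommute approximately and to commute approximately with $\xi_a$. The next theorem shows that this in turn forces a measurement loss.

Consider any states $\rho_a$ and Hermitian matrices $X_1^a,\dots,X_m^a$ of norm at most $2$, with $\xi_a$, $T$ and $V$ defined as above. Put
$$
\gamma_a=\operatorname*{avg}_{p,q\in[m]}\|X_p^a\circ X_q^a\|_{\rho_a}^2,\qquad
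\theta_a=\gamma_a+\operatorname*{avg}_p\Big(\|(X_p^a)^2-I\|_{\rho_a}^2+\|[X_p^a,\xi_a]\|_2^2\Big).
$$
Let $\bar\gamma$ and $\bar\theta$ be their averages over $a$, and let $\Lambda=m\sqrt{mk}$.

**Theorem 4.2.** Suppose that $m\to\infty$, $m^3=O(k)$ and $\bar\theta\le(\ln m)/m$. For every fixed $\lambda>0$, uniformly in the states, matrices and dimensions,
$$
V(T)\ge\kappa\Big(\frac3{2\lambda}-\frac{m\bar\gamma}{2\lambda^3}-o(1)\Big)\Lambda.
$$

Let $V_m$ denote $V(T)$ when $X_p^a=E_p$ and every $\rho_a$ is maximally mixed. Here $m\bar\gamma=1$, and the bound with $\lambda=1$ is attained.

**Lemma 4.3.** We always have $V_m\le2\Lambda$. If $m\to\infty$ and $m^3=O(k)$, then $V_m\le(\kappa+o(1))\Lambda$.

The reason for these values is as follows. The commutators $\frac{\mathrm i}2[T_p,T_q]$ fluctuate like an antisymmetric Gaussian matrix with entries of variance $k$. Its trace norm, about $\kappa\Lambda$, is the noise in a joint measurement of $T$. Using $m$ classes thus costs $1/m+\kappa\sqrt{m/k}$, which has its minimum $3/m_*$ at $m=m_*$.

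## 5 Conclusion and future work

With non-adaptive blocks, approaching the optimum of [3] uniformly over alphabets requires a block size cubic in the inverse loss, whatever mechanisms are used.

We have not determined the leading constant for fixed $n$, or when $n/m_*$ tends to a finite limit greater than one. Our theorems also do not cover fixed $\varepsilon$, or adaptivity between blocks. It would be interesting to know whether $k=2$ ever gives an advantage over $k=1$.

# Appendices

## A Proofs of Propositions 3.1 and 4.1

**Lemma A.1.** Every admissible system satisfies $\delta\ge1/n$ and
$$
\operatorname*{avg}_{a,x,x'}\|X_x^a\circ X_{x'}^a\|_{\rho_a}^2\le\delta,\qquad
\operatorname*{avg}_{a,x}\|(X_x^a)^2-I\|_{\rho_a}^2\le2\delta,\qquad
\operatorname*{avg}_{a,x}\|[X_x^a,\xi_a]\|_2^2\le2v.
$$

*Proof.* Suppress $a$ and put
$$
N_{xx'}=I-\tfrac12(X_x-X_{x'})^2=X_x\circ X_{x'}+\tfrac12(I-X_x^2)+\tfrac12(I-X_{x'}^2).\tag{3}
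$$
Then $0\le N_{xx'}\le I$, $N_{xx}=I$ and $\operatorname{avg}\rho_a(N_{xx'})=\delta$. Hence $\delta\ge1/n$. Since $\sum_xX_x=0$, the first term on the right of (3) is orthogonal on average to the other two. Therefore
$$
\delta\ge\operatorname{avg}\|N_{xx'}\|_{\rho_a}^2\ge\operatorname{avg}\|X_x\circ X_{x'}\|_{\rho_a}^2+\tfrac12\operatorname{avg}\|I-X_x^2\|_{\rho_a}^2.
$$
The skew information $\frac12\|[T_x,\rho^{1/2}]\|_2^2$ is convex in $\rho$, additive over tensor factors, and at most the variance [18]. This gives the last bound. ∎

*Proof of the propositions.* Take an $\varepsilon$-QLDP mechanism, restricted to its support, with average state $\xi^2$. Write $\rho_x=\xi(I+sX_x)\xi$ with $s=(e^\varepsilon-1)/\sqrt2$. Then
$$
s(X_x-X_{x'})\le(1-e^{-\varepsilon})(I+sX_x)\le(e^\varepsilon-1)I,
$$
so the $X_x$ are admissible. Conversely, take admissible $X_x$ and $s=(1-e^{-\varepsilon})/\sqrt2$. Then $I+sX_{x'}\ge e^{-\varepsilon}I$, so $s(X_x-X_{x'})\le(e^\varepsilon-1)(I+sX_{x'})$. The same formula therefore defines an $\varepsilon$-QLDP mechanism. In both directions, $s^2=\varepsilon^2/2+O(\varepsilon^3)$.

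Measurements correspond to decompositions through $w_y\tau_y=\rho^{1/2}M_y\rho^{1/2}$. For a fixed label, the likelihood ratio of $p_x^\eta$ to $p_{\rm mix}$ at the outcome $y$ is
$$
\tau_y\Big(\bigotimes_a(I+\eta sX_x^a)\Big)=1+\eta s\,\ell_x+O_k(s^2),\qquad\ell_x=\tau_y(T_x).
$$
The error is uniform in the scheme and the outcome. Taylor expansion, with expectations under $\mathbb P_{p_{\rm mix}}$, gives
$$
D=\tfrac12\eta^2s^2\,\mathbb E\ell_x^2+O_k(s^3),\qquad C=\tfrac18\eta^2s^2\,\mathbb E(\ell_x-\ell_{x'})^2+O_k(s^3).
$$
Each minimum over hypotheses is at most the corresponding average. Equality holds once a random permutation of $[n]$ is included in the label. Since $\sum_x\ell_x=0$, we have $\operatorname{avg}_{x\ne x'}(\ell_x-\ell_{x'})^2=\frac2{n-1}\sum_x\ell_x^2$. This proves Proposition 3.1, with $r$ given by the first expression in (2).

The second expression follows from
$$
\sum_yw_y\big(\tau_y(T_x)^2+\operatorname{Var}_{\tau_y}T_x\big)=\rho(T_x^2)=\sum_a\rho_a\big((X_x^a)^2\big).\qquad∎
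$$

## B Weak measurement of the commutators

Throughout Appendices B and C, we consider families as in Theorem 4.2, with $m\to\infty$ and $m^3=O(k)$. In particular, $m^3=O(\Lambda)$. We write $x\lesssim y$ if $x=O(y(\ln m)^c)$ for an absolute $c$. All estimates are uniform in the provider and the dimensions. We omit $a$ when discussing one provider.

Let $w,w'$ be products of boundedly many of the $X$'s. Averaging over all indices gives
$$
\operatorname{avg}\|[w,\xi]\|_2^2=O(\theta),\qquad\operatorname{avg}\|w(X_p\circ X_q)w'\|_\rho^2=O(\theta).\tag{4}
$$
The first bound is the Leibniz rule. The second follows by moving $w'$ past $\xi$. We also use the identity
$$
\rho([Y,Y'])=\operatorname{Tr}\big((\xi Y+Y\xi)[Y',\xi]\big).\tag{5}
$$

**Probes.** Let $j_{pq}^a=\frac{\mathrm i}2[X_p^a,X_q^a]$ and $J=\sum_aj^a$. The indices $s,t$ run over the $N=\binom m2$ pairs $p<q$. We identify $z\in\mathbb R^N$ with a real antisymmetric matrix, so $\|z\|_1\le\sqrt{2m}\,|z|$.

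Given orthogonal projections $\Pi_a$ on $\mathbb R^N$, put
$$
K^a=\Pi_a\big(j^a-\rho_a(j^a)\big),\qquad G_a=[\operatorname{Re}\rho_a(K_s^aK_t^a)]_{s,t},\qquad K=\sum_aK^a,\qquad G=\sum_aG_a.
$$
Assume that every provider with $\Pi_a\ne0$ satisfies
$$
\theta_a\lesssim1/m,\qquad\|G_a\|\le m^{3/4},\qquad\rho_a([K_s^a,X_p^a])=0\quad\text{for all }s,p.\tag{6}
$$

**The meter.** Take $L^2(\mathbb R^N)$ with coordinates $P_s$, and put $Q_s=\mathrm i\,\partial/\partial P_s$. The initial wave function is the square root of the $\mathcal N(0,\sigma^2I)$ density, with $\sigma^2=(\ln m)/k$. Let
$$
H_a=\sum_sP_sK_s^a,\qquad U=\prod_ae^{-\mathrm iH_a}.
$$
From now on, $Y'$ denotes $U^\dagger YU$. Write $\langle\cdot\rangle$ for the expectation in the initial state of system and meter, and $\|Y\|_*^2=\langle Y^\dagger Y\rangle$. For a tuple, we sum over its entries. The commuting tuple $R=Q'-\langle Q'\rangle$ is a classical random vector.

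**Lemma B.1.** Assume (6), and let $Z\sim\mathcal N(0,G)$. Then:

1. $\|T'-T-\langle T'-T\rangle\|_*^2=o(\Lambda)$.
2. $\|J'-J-\langle J'-J\rangle\|_*^2=o(km^2)$ and $\|R-K\|_*^2=o(km^2)$.
3. $\mathbb E\|R+z\|_1=\mathbb E\|Z+z\|_1+o(\Lambda)$, uniformly in $z\in\mathbb R^N$.

*Proof.* **Step 1: moments.** Fix a provider with $\Pi\ne0$. Put $h=\sigma m$, so that $h^2\lesssim m^2/k\lesssim1/m$. Since $\Pi$ is a projection, $\|\sum_sK_s^2\|=O(m^2)$, and
$$
\sum_s\|\mathcal L(K_s)\|^2\le\sum_s\|\mathcal L(j_s)\|^2\tag{7}
$$
for every linear map $\mathcal L$ into a Hilbert space with $\mathcal L(I)=0$.

Let $\mathcal W$ be a composition of $\ell\le5$ left or right multiplications by $H$, interspersed with fixed maps of norm $O(1)$. If the matrix $Y$ is constant or linear in $P$, then
$$
\mathbb E_P\|\mathcal WY\|_2^2=O(h^{2\ell})\,\mathbb E_P\|Y\|_2^2.\tag{8}
$$
To see this, expand by Wick's formula. In a given pairing, one occurrence of an index acts as $M\mapsto\sigma\sum_sK_sM\otimes e_s$, or as its right-multiplication version. The other occurrence acts as the adjoint of such a map, on the same tensor factor. All these maps have norm $O(h)$. A linear $Y=\sum_sP_sY_s$ enters as the vector $\sigma\sum_sY_s\otimes e_s$.

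Let $B$ range over either $(X_p)$ or $(j_s)$. A commutator $[j_s,B]$ is a sum of boundedly many words containing an anticommutator. By (4) and (7),
$$
\operatorname*{avg}_B\sum_s\|[K_s,B]\|_\rho^2\lesssim m,\qquad\sum_s\|[K_s,\xi]\|_2^2\lesssim m,\qquad\operatorname*{avg}_B\|[B,\xi]\|_2^2\lesssim\frac1m.\tag{9}
$$

**Step 2: disturbance of one provider.** For $u\in[0,1]$, put $\Delta_B=e^{\mathrm iuH}Be^{-\mathrm iuH}-B$. Expand the two exponentials separately. After the terms of total degree below $\ell$ are removed, what remains is a sum of words of degree $\ell$ in $H$, each multiplied on the left by a matrix of norm $O(1)$. By (8), this remainder has mean squared $\rho$-norm $O(h^{2\ell})$. Taking $\ell=2$ and using (9),
$$
\operatorname*{avg}_B\mathbb E_P\|\Delta_B\|_\rho^2\lesssim h^2/m+h^4\lesssim m/k.\tag{10}
$$

Next we bound the variance in $P$ of $\rho(\Delta_B)$. Its term of degree $\ell$ is $\mu_\ell=\frac{(\mathrm iu)^\ell}{\ell!}\rho(\operatorname{ad}_H^\ell B)$. For Hermitian $Y$, Cauchy–Schwarz and (5) give
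$$
\sum_s|\rho([K_s,Y])|^2\le4\|G_a\|\min\{\|Y\|_\rho^2,\|[Y,\xi]\|_2^2\}.\tag{11}
$$

- *Degree one.* For $B=X_p$, we have $\mu_1=0$ by (6). For $B=j_s$, (9) and (11) give $\operatorname{avg}_B\operatorname{Var}\mu_1\lesssim m^{-1/4}/k$.
- *Degree two.* We have $\operatorname{Var}\mu_2\le\sigma^4\sum_{s,t}|\rho([K_s,[K_t,B]])|^2$. By (9) and (11), its average is $\lesssim m^{7/4}/k^2$.
- *Degrees three and four.* Put $Y=[H,B]$ and $\xi^{(i)}=\operatorname{ad}_H^i\xi$. Then $\mu_\ell$ is a linear combination of terms $\operatorname{Tr}(Y\xi^{(i)}\xi^{(i')})$ with $i+i'=\ell-1$. By (8) and (9), in root mean square over $P$ and $B$,
$$
\|\xi^{(i)}\|_2\lesssim h^i/\sqrt m\quad(i\ge1),\qquad\|Y\xi^{(i)}\|_2=\|\xi^{(i)}Y\|_2\lesssim h^{i+1}/\sqrt m\quad(i\ge0).
$$
At least one of $i,i'$ is positive. Apply Cauchy–Schwarz and the equivalence of $L^2$ and $L^4$ norms for Hilbert-valued Gaussian polynomials of bounded degree. This gives $\operatorname{avg}_B\mathbb E\mu_\ell^2\lesssim h^{2\ell}/m^2\lesssim m/k^2$.
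- *Remainder.* Its mean square is $O(h^{10})\lesssim m/k^2$.

**Step 3: summation.** For fixed $P$, the providers are independent. Hence
$$
\Big\|\sum_a\Delta^a_B-\Big\langle\sum_a\Delta^a_B\Big\rangle\Big\|_*^2\le\sum_a\mathbb E_P\|\Delta^a_B\|_{\rho_a}^2+k\sum_a\operatorname{Var}_P\rho_a(\Delta^a_B).
$$
Summed over $B=X_p$, the right side is $\lesssim m^{11/4}=o(\Lambda)$. Summed over $B=j_s$, it is $\lesssim m^{15/4}+km^{7/4}=o(km^2)$. By (7), the latter bound also holds for $B=K_s$. Finally,
$$
Q_s'=Q_s+\sum_a\int_0^1e^{\mathrm iuH_a}K_s^ae^{-\mathrm iuH_a}\,du,\qquad\|Q\|_*^2=\frac N{4\sigma^2}=o(km^2).
$$
This proves assertions 1 and 2.

**Step 4: a Stein identity.** Let $f:\mathbb R^N\to\mathbb R^N$ be smooth and bounded, with Jacobian satisfying $\|Df\|\le\beta$. Fix $a$, and let $\widetilde R=e^{-\mathrm iH_a}Re^{\mathrm iH_a}$. This tuple acts trivially on provider $a$, so $\langle f_s(\widetilde R)K_s^a\rangle=0$. Since $\mathrm i[P_t,f_s(\widetilde R)]=\partial_tf_s(\widetilde R)$,
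$$
\sum_s\langle f_s(R)K_s^a\rangle=\int_0^1\sum_{s,t}\big\langle e^{\mathrm iuH_a}K_t^a\,\partial_tf_s(\widetilde R)\,e^{-\mathrm iuH_a}K_s^a\big\rangle\,du.
$$
The block operator $Df(\widetilde R)$ has norm at most $\beta$. The tuples $K^a(e^{-\mathrm iuH_a}-I)$ and $(e^{-\mathrm iuH_a}-I)K^a$ have $*$-norm $O(mh)$. Deleting the two exponentials therefore costs $O(\beta m^2h)$.

By independence, the real part of what remains is $\langle\operatorname{Tr}G_aDf(\widetilde R)\rangle$. The function $\operatorname{Tr}G_aDf$ is bounded by $O(\beta m^2)$, and $\|e^{-\mathrm iH_a}-I\|_*=O(h)$. So replacing $\widetilde R$ by $R$ costs another $O(\beta m^2h)$. Summing over $a$ and using assertion 2, we obtain
$$
\big|\mathbb E[R\cdot f(R)-\operatorname{Tr}G\,Df(R)]\big|\le o(m\sqrt k)\sup|f|+o(km^2)\beta.\tag{12}
$$

**Step 5: the trace norm.** The function $x\mapsto\|x+z\|_1$ is convex and $\sqrt{2m}$-Lipschitz. A slight mollification of its Moreau envelope is a smooth function $\psi$ with
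$$
|\nabla\psi|\le\sqrt{2m},\qquad\|\nabla^2\psi\|\le\beta,\qquad\big|\psi(x)-\|x+z\|_1\big|\le2m/\beta.
$$
Put $f(x)=\int_0^1\mathbb E\nabla\psi(ux+\sqrt{1-u^2}\,Z)\,du$. Gaussian integration by parts gives
$$x\cdot f(x)-\operatorname{Tr}G\,Df(x)=\psi(x)-\mathbb E\psi(Z).$$
Take $\beta=\beta_0/\sqrt{mk}$ with $\beta_0$ fixed. By (12), the difference in assertion 3 is at most $(4/\beta_0+o(1))\Lambda$. Let $\beta_0\to\infty$. ∎

## C Proof of Theorem 4.2

Write $\operatorname{tr}=\frac1m\operatorname{Tr}$ on $m\times m$ matrices. Let $Y=\sum_ig_ia_i$, with Hermitian matrices $a_i$ and independent standard Gaussians $g_i$. Its free model is $Y_{\rm free}=\sum_ia_i\otimes s_i$, where the $s_i$ are free standard semicircular variables. Let $\varphi$ be the normalized trace of this model.

We use the following result [13, Corollary 2.9]. For every smooth, compactly supported $f$,
$$
|\mathbb E\operatorname{tr}f(Y)-\varphi(f(Y_{\rm free}))|\le C_f\,\|\mathbb EY^2\|\,\|\operatorname{Cov}Y\|.\tag{13}
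$$
Here $\operatorname{Cov}Y$ is the covariance matrix of the entries of $Y$, and $C_f$ depends only on $f$.

**Lemma C.1.** Suppose that $\mathbb E\operatorname{tr}(YMYM)\ge0$ for every Hermitian $M$, and put $\Sigma=\mathbb EY^2$. For every $\lambda>0$,
$$
\varphi(|Y_{\rm free}|)\ge\kappa\Big(\frac{3\operatorname{tr}\Sigma}{2\lambda}-\frac{\operatorname{tr}\Sigma^2}{2\lambda^3}\Big).
$$

*Proof.* By scaling, assume $\lambda=1$. Let $b_i$ be Hermitian with $\sum_ib_i^2\le I$. After adding an index with $a_0=0$, we may assume equality. Put $y=\sum_ib_i\otimes s_i$.

In the expansion over noncrossing pairings, adjacent paired $b$'s sum to $I$. Thus $y$ is standard semicircular, and $\varphi(Y_{\rm free}y^\ell)=\varphi(y^{\ell+1})\sum_i\operatorname{tr}a_ib_i$ for every $\ell\ge0$. Since $\varphi(|y|)=\kappa$, polynomial approximation in $L^2$ gives
$$
\varphi(|Y_{\rm free}|)\ge\varphi(Y_{\rm free}\operatorname{sgn}y)=\kappa\sum_i\operatorname{tr}a_ib_i.
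$$

The constraint on $(b_i)$ is convex and strictly feasible. By Lagrange duality, the maximum of $\sum_i\operatorname{Tr}a_ib_i$ is the infimum over $\Theta>0$ of
$$
\operatorname{Tr}\Theta+\sup_b\sum_i\operatorname{Tr}(a_ib_i-\Theta b_i^2)=\sum_pt_p+\frac12\sum_{p,q}\frac{w_{pq}}{t_p+t_q}.\tag{14}
$$
Here the $t_p$ are the eigenvalues of $\Theta$, and $w_{pq}=\sum_i|(a_i)_{pq}|^2$ in its eigenbasis.

The hypothesis, applied to diagonal $M$, says that $[w_{pq}]$ is positive semidefinite. Its row sums are $\Sigma_{pp}$. The kernel
$$
\frac1{t+t'}-\frac1{t+\frac12}-\frac1{t'+\frac12}+1=\int_0^\infty(e^{-ut}-e^{-u/2})(e^{-ut'}-e^{-u/2})\,du
$$
is also positive semidefinite. Hence (14) is at least $\sum_p\big[t_p+\Sigma_{pp}(\frac2{2t_p+1}-\frac12)\big]$. For $t>0$ and real $x$,
$$
t+x\Big(\frac2{2t+1}-\frac12\Big)-\frac32x+\frac12x^2=\frac12\Big(x-\frac{4t}{2t+1}\Big)^2+t\Big(\frac{2t-1}{2t+1}\Big)^2\ge0.
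$$
The lemma follows because $\sum_p\Sigma_{pp}^2\le\operatorname{Tr}\Sigma^2$. ∎

*Proof of Theorem 4.2.* Call a provider *good* if $\theta_a\le(\ln m)^2/m$. All but a fraction $1/\ln m$ are good. For the others, set $\Pi_a=0$.

**Step 1: choice of probes.** Fix a good provider. Let $g=[\rho(X_pX_q)]$, the Gram matrix of the vectors $X_p\xi$. By Bessel's inequality and (5), every matrix $Y$ satisfies
$$
\sum_p|\rho(X_pY)|^2\le\|g\|\,\|Y\|_\rho^2,\qquad\sum_p|\rho([X_p,Y])|^2\le4\|g\|\,\|[Y,\xi]\|_2^2.\tag{15}
$$
Splitting $g$ into real and imaginary parts gives $\|g\|_2^2\le m^2\gamma+m\theta\|g\|$. Thus
$$
\|g\|\le\|g\|_2\lesssim\sqrt m,\qquad\|g\|_2^2\le m^2\gamma+o(m).\tag{16}
$$

For any four of the matrices, written $X_1,\dots,X_4$ for brevity,
$$
X_1X_2X_3X_4=\tfrac12[X_1,X_2X_3X_4]+(X_1\circ X_2)X_3X_4-X_2(X_1\circ X_3)X_4+X_2X_3(X_1\circ X_4).
$$
Apply (15), or its complex conjugate, to the four terms, summing first over the index of $X_1$, $X_4$, $X_4$ and $X_2$, respectively. By (4),
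$$
\sum_{p,q,p',q'}|\rho(X_pX_qX_{p'}X_{q'})|^2=O(\|g\|m^3\theta)\lesssim m^{5/2}.
$$
Consequently, the real covariance matrix $\Gamma$ of $(j_s)$ satisfies $\operatorname{Tr}\Gamma^2\lesssim m^{5/2}$. Its eigenvalues exceeding $m^{3/4}$ therefore have sum $\lesssim m^{7/4}$.

Within the span of the remaining eigenvectors, take the subspace orthogonal to the $m$ real vectors $(\mathrm i\rho([j_s,X_p]))_s$. Let $\Pi$ project onto it. Then (6) holds, and $\operatorname{Tr}(I-\Pi)\Gamma\lesssim m^{7/4}+m\cdot m^{3/4}$. Summing over all providers, good or not, gives
$$
\|J-\langle J\rangle-K\|_*^2=o(km^2).\tag{17}
$$

**Step 2: reduction to a Gaussian matrix.** By (17) and Lemma B.1, the vector $z=\langle J'\rangle$ satisfies $\|J'-R-z\|_*^2=o(km^2)$.

Fix a decomposition $\rho=\sum_yw_y\tau_y$ of the product state, and put $D_p^y=T_p'-\langle T_p'-T_p\rangle-\tau_y(T_p)$. Let $W$ be the polar factor of $R+z$. It is a real antisymmetric contraction whose entries commute with every $D_p^y$. Since $I-\mathrm iW\ge0$,
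$$
\sum_p(D_p^y)^2\ge\mathrm i\sum_{p,q}W_{pq}D_p^yD_q^y=\sum_{p,q}W_{pq}J'_{pq}.
$$
Take the expectation with system state $\tau_y$, and average over $y$. By Cauchy–Schwarz and Lemma B.1(3), the right side becomes
$$
\mathbb E\|R+z\|_1+o(\Lambda)=\mathbb E\|Z+z\|_1+o(\Lambda)\ge\mathbb E\|Z\|_1-o(\Lambda).
$$
The inequality uses the symmetry of $Z$. By Lemma B.1(1), the square root of the left side is at most $(\sum_{y,p}w_y\operatorname{Var}_{\tau_y}T_p)^{1/2}+o(\sqrt\Lambda)$. Since $\mathbb E\|Z\|_1=O(\Lambda)$, we conclude that
$$
V(T)\ge\mathbb E\|Z\|_1-o(\Lambda).\tag{18}
$$

**Step 3: a nearby matrix satisfying Lemma C.1.** Let $\zeta_a,\tilde\zeta_a$ be independent standard Gaussian vectors in the real Hilbert space of Hermitian matrices of provider $a$. Realize $Z$, and define a Hermitian matrix $Y$, by
$$
Z_{pq}=\sum_{a\text{ good}}\operatorname{Re}\operatorname{Tr}\big((\zeta_a-\mathrm i\tilde\zeta_a)K_{pq}^a\xi_a\big),\qquad
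Y_{pq}=\frac1{\sqrt{mk}}\sum_{a\text{ good}}\operatorname{Tr}(\zeta_aX_p^a\xi_aX_q^a).
$$
Put $\widehat Z=-\mathrm iZ/\sqrt{mk}$.

We have $j_{pq}=\mathrm iX_pX_q-\mathrm iX_p\circ X_q$, and $\operatorname{avg}\rho(j_{pq})^2=o(1)$ by (16). So, by (4) and Step 1, $K_{pq}\xi$ is within $o(1)$ of $\mathrm iX_p\xi X_q$ in mean squared Hilbert–Schmidt norm over $p,q$. By (4), the anti-Hermitian part of the latter matrix is also $o(1)$. Hence
$$
\mathbb E\operatorname{tr}(\widehat Z-Y)^2=o(1).\tag{19}
$$

For Hermitian $M$, the matrix $M_a=\sum_{p,q}M_{pq}X_p^aX_q^a$ is Hermitian, and
$$
\mathbb E\operatorname{Tr}(YMYM)=\frac1{mk}\sum_{a\text{ good}}\operatorname{Tr}(\xi_aM_a\xi_aM_a)\ge0.
$$
Moreover, $\Sigma=\mathbb EY^2=\frac1k\sum_{a\text{ good}}\tilde g_a^{\top}$. Here $\tilde g$ is the Gram matrix of the vectors $X_p\xi\,\Xi^{1/2}$, with $\Xi=\operatorname{avg}_qX_q^2$.

We have $\|\xi(\Xi^{1/2}-I)\|_2\le\|\xi(\Xi-I)\|_2\le\sqrt\theta$. Thus the linear maps $e_p\mapsto X_p\xi$ and $e_p\mapsto X_p\xi\,\Xi^{1/2}$ differ by $\lesssim1$ in Hilbert–Schmidt norm. The triangle inequalities for the Schatten 2- and 4-norms, together with (16), give $\operatorname{Tr}\tilde g=m+o(m)$ and $\|\tilde g\|_2^2\le m^2\gamma+o(m)$. By convexity,
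$$
\operatorname{tr}\Sigma=1+o(1),\qquad\operatorname{tr}\Sigma^2\le m\bar\gamma+o(1).
$$
Second moments agree in the Gaussian and free models. Lemma C.1 and (19) therefore yield
$$
\varphi(|\widehat Z_{\rm free}|)\ge\kappa\Big(\frac3{2\lambda}-\frac{m\bar\gamma}{2\lambda^3}\Big)-o(1).\tag{20}
$$

**Step 4: return to the Gaussian model.** Let $F$ be the spectral projection of $\mathbb E\widehat Z^2$ onto $[0,m^{1/8}]$. Since $\mathbb E\operatorname{tr}\widehat Z^2=O(1)$, we have $\operatorname{tr}(I-F)=o(1)$. By Cauchy–Schwarz, compression by $F$ changes the left side of (20) by $o(1)$. It does not increase $\mathbb E\operatorname{tr}|\widehat Z|$.

For $F\widehat ZF$, the two norms in (13) are at most $m^{1/8}$ and $2\|G\|/(mk)\le2m^{-1/4}$. Their product tends to zero. For every $\alpha>0$, some smooth compactly supported $f$ satisfies $\big||t|-f(t)\big|\le\alpha(1+t^2)$. Thus (13) shows that the lower bound (20) also holds for $\mathbb E\operatorname{tr}|\widehat Z|=\mathbb E\|Z\|_1/\Lambda$. Combining this with (18) proves the theorem. ∎

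## D Proof of Lemma 4.3

Here $\rho$ is maximally mixed. Suppose that a measurement is realized by commuting observables $L_1,\dots,L_m$ on the system and a meter, and let $M(d\ell)$ be its POVM. Then
$$
V_m\le\sum_p\int\rho\big(M(d\ell)(T_p-\ell_p)^2\big)=\|L-T\|_*^2.\tag{21}
$$
Rounding the outcome to finitely many values has arbitrarily small cost.

**A Gaussian measurement.** Use a meter with coordinate $u\in\mathbb R^m$, whose wave function is the square root of the $\mathcal N(0,\Omega)$ density. Apply $e^{-\mathrm iu\cdot T}$ and read $\mathrm i\,\partial/\partial u_p$. The anticommutation relations give
$$
L_p-T_p=\mathrm i\frac\partial{\partial u_p}+\frac{\sin^2|u|}{|u|^2}\sum_qu_qJ_{qp}+\Big(\frac{\sin2|u|}{2|u|}-1\Big)\Big(T_p-\frac{u_p\,(u\cdot T)}{|u|^2}\Big).
$$
The first term multiplies the wave function by an imaginary scalar. The other two are Hermitian, and are respectively odd and even in $u$. Hence all cross terms in the mean square vanish.

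We have $|1-\frac{\sin2x}{2x}|\le\frac23x^2$ and $\mathbb E|u|^4\le3(\operatorname{Tr}\Omega)^2$. So, for any system state $\tau$, the total mean squared error is at most
$$
\frac14\operatorname{Tr}\Omega^{-1}+\sum_{p,q,q'}\Omega_{qq'}\,\tau(J_{qp}J_{q'p})+\frac43(\operatorname{Tr}\Omega)^2\sum_p\tau(T_p^2).\tag{22}
$$
For $\tau=\rho$ and $\Omega=I/(2\sqrt{mk})$, this is at most $\Lambda+m^2/3$. Hence $V_m\le2\Lambda$ when $m\le k$. When $m>k$, the trivial measurement gives $V_m\le mk\le\Lambda$.

**The sharp constant.** First perform the measurement of Appendix B with all $\Pi_a=I$. Condition (6) holds, $G_a=I$, $K=J$, and all the means in Lemma B.1 vanish. By that lemma and Wigner's semicircle law,
$$
\|T'-T\|_*^2=o(\Lambda),\qquad\|J'-R\|_*^2=o(km^2),\qquad\mathbb E\|R\|_1=(\kappa+o(1))\Lambda.
$$
Fix $\alpha>0$. Given the outcome $R$, perform the Gaussian measurement with
$$
\Omega=\tfrac12\big((R^\top R)^{1/2}+\alpha\sqrt{mk}\,I\big)^{-1}.
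$$
Apply (22) to the conditional state and average over $R$. The three terms are bounded as follows.

- The first equals $\frac12\mathbb E\|R\|_1+\frac12\alpha\Lambda$.
- The second is $\|\Omega^{1/2}J'\|_*^2$, summed over all matrix entries. We have $\|\Omega^{1/2}R\|_2^2\le\frac12\|R\|_1$ and $\|\Omega^{1/2}(J'-R)\|_*^2=o(\Lambda)$. So it is at most $\frac12\mathbb E\|R\|_1+o(\Lambda)$.
- The third is at most $m^2/(3\alpha^2)=o(\Lambda)$, because $\|T'\|_*^2=mk$.

Thus $\|L-T'\|_*^2\le(\kappa+\alpha/2+o(1))\Lambda$. The triangle inequality gives the same bound for $\|L-T\|_*^2$. Apply (21) and let $\alpha\to0$. ∎

## E Proofs of Theorems 3.2, 3.3 and 3.5

**Upper bounds on the loss.** Consider (1) with the parameters of Theorem 3.5. Its mechanism loss is the sum of the squared class frequencies, so $\delta\le b/n$. Subtracting the average observable does not increase the average variance in any state, so $v\le bV_m/(nk)$. By (2),
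$$
1-r(n,k)\le\frac n{n-1}\Big(\frac{b-1}n+\frac{bm}n\cdot\frac{V_m}{mk}\Big).\tag{23}
$$

Suppose that $n\le m_*$. Then $b=1$ and $m=n$. Lemma 4.3 bounds (23) by $3\sqrt{n/k}\le4k^{-1/3}$ for $n\ge3$. If $n\to\infty$, it bounds (23) by $(\kappa+o(1))\sqrt{n/k}\le(2+o(1))/m_*$.

Suppose that $n>m_*$. Then $(b-1)/n\le1/m_*$, $bm\le2n$ and $m_*/2\le m\le m_*+1\le3k^{1/3}$. Hence (23) is at most $12k^{-1/3}$ for $n\ge3$, and here $k^{-1/3}\le\sqrt{n/k}$. As $k\to\infty$, we have $bm/n\to1$, so (23) is at most $(3+o(1))/m_*$.

For bounded $n$, (23) is $O(k^{-1/2})$. This proves all the upper bounds, including the bound on the supremum over $n$. Theorem 3.5 follows once the matching lower bounds are proved.

**Lower bound in Theorem 3.3(1).** We show that, uniformly in $n$ and in the admissible system,
$$
\delta+v\ge(3-o(1))/m_*\qquad(k\to\infty).\tag{24}
$$
We may assume $\delta+v\le3/m_*$. Fix $\lambda>1$ and put $m=\lceil\lambda^2m_*\rceil$. Sample $x_1,\dots,x_m$ independently and uniformly from $[n]$. By Lemma A.1, the family $(X^a_{x_p})$ satisfies
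$$
\mathbb E\bar\gamma\le\delta+4/m,\qquad\mathbb E\bar\theta=O(1/m),\qquad\mathbb EV(T_{x_1},\dots,T_{x_m})\le kmv.
$$
By Markov's inequality, Theorem 4.2 applies with probability $1-o(1)$. On the complementary event we use $V\ge0$. Taking expectations gives
$$
v\ge\kappa\sqrt{\frac mk}\Big(\frac3{2\lambda}-\frac{m\delta+4}{2\lambda^3}-o(1)\Big)=\frac{3-4\lambda^{-2}-o(1)}{m_*}-\delta.
$$
Letting $\lambda\to\infty$ proves (24). If $n^3/k\to\infty$, then $1/n=o(1/m_*)$, and (2) gives the claim.

**Lower bound in Theorem 3.3(2).** Since $n\le m_*$, we have $\kappa\sqrt{n/k}\le2/n$. We may therefore assume $\delta+v\le3/n$. By Lemma A.1, Theorem 4.2 applies with $m=n$ and $\bar\gamma\le\delta$. Taking $\lambda=1$,
$$
v\ge\kappa\sqrt{\frac nk}\Big(1-\frac n2\Big(\delta-\frac1n\Big)-o(1)\Big)\ge(\kappa-o(1))\sqrt{\frac nk}-\Big(\delta-\frac1n\Big).
$$
Again (2) gives the claim.

**Lower bound in Theorem 3.2.** Suppose that $(1-r(n,k))/\min\{\sqrt{n/k},k^{-1/3}\}\to0$ along some sequence. Concatenating blocks shows that $r(n,kk')\ge r(n,k)$. Replacing $k$ by $kk'$, with $k'$ growing slowly enough, we may assume $k\to\infty$.

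By (24), there is no subsequence with $n\ge m_*$. By Theorem 3.3(2), there is none with $n\le m_*$ and $n\to\infty$. We may thus assume that $n\ge3$ is fixed, and that there are admissible systems with $\delta-1/n+v=o(k^{-1/2})$.

By (3) and Lemma A.1, all but $o(k)$ providers satisfy $\|N_{xx'}\|_{\rho_a}=o(1)$ for $x\ne x'$, and $\|[X_x^a,\xi_a]\|_2=o(1)$. Put
$$
B_1=(X_1-X_2)/\sqrt2,\qquad B_2=(X_1+X_2-2X_3)/\sqrt6.
$$
The matrices $B_1^2-I$, $B_2^2-I$ and $B_1\circ B_2$ are linear combinations of $N_{12},N_{13},N_{23}$. For these providers, it follows that $\|[B_1,B_2]\|_{\rho_a}=2+o(1)$. By (5), also $\rho_a([B_1,B_2])=o(1)$.

With $t=k^{-1/4}$, define for every provider
$$
W_a=e^{\mathrm itB_1}e^{\mathrm itB_2}e^{-\mathrm itB_1}e^{-\mathrm itB_2}=I-t^2[B_1,B_2]+O(t^3).
$$
For all but $o(k)$ providers, $1-|\rho_a(W_a)|^2=\|W_a-\rho_a(W_a)\|_{\rho_a}^2=(4+o(1))/k$. Hence $|\rho(\bigotimes_aW_a)|\le e^{-2}+o(1)$.

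On the other hand, $V(T)=o(\sqrt k)$. So, in some decomposition, the sums $\sum_aB_1^a$ and $\sum_aB_2^a$ have average variance $o(t^{-2})$. Each of the four collective exponentials then multiplies $\tau_y^{1/2}$ by a phase, up to an average Hilbert–Schmidt error $o(1)$. The four phases cancel, so $\rho(\bigotimes_aW_a)=1+o(1)$. This is a contradiction. ∎
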